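# A Determinant Proof That Hamiltonian Deep Neural Networks Have Non-vanishing Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galimberti, Furieri, Xu and Ferrari-Trecate proved that, in Hamiltonian deep neural networks (H-DNNs) with semi-implicit Euler layers, every backward sensitivity matrix has norm at least one. Their argument shows that these matrices are symplectic. We give a simpler proof that does not use symplecticity. Differentiating a layer produces two block-triangular matrices with the same non-zero determinant. Hence every sensitivity matrix has determinant one, and no such matrix has a sub-multiplicative norm below one. The argument covers implicit layers, singular interconnection matrices and all step sizes. It also lets the interconnection matrix change from layer to layer, in which case the sensitivity matrices need not be symplectic with respect to any non-zero matrix.

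**Index Terms.** Deep neural networks, Hamiltonian systems, vanishing gradients, volume preservation.

## I. Introduction

Backpropagation multiplies the Jacobians of consecutive layers of a neural network. When these products, called Backward Sensitivity Matrices (BSMs), decay with depth, the early layers stop learning [1]. One way to prevent this is to build the network from a conservative dynamical system, as proposed by Haber and Ruthotto [2].

Galimberti et al. [3] turned this idea into a guarantee. Their main result [3, Theorem 3] concerns Hamiltonian systems discretized by the Semi-Implicit Euler (S-IE) method, with a constant, non-zero, block anti-diagonal interconnection matrix $\mathbf J$. It states that each BSM $\Phi$ satisfies $\|\Phi\|\ge 1$ in every sub-multiplicative norm. The proof adapts [4, Theorem VI.3.3] to obtain the symplectic identity $\Phi^\top\mathbf J\Phi=\mathbf J$. The same analysis is used in [5] for a larger class of Hamiltonians and in [6] for graph networks. Other accounts of non-vanishing gradients for networks with symplectic layers are [7], [8].

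However, the symplectic identity is a matrix equation, whereas the bound needs only the scalar equation $\det\Phi=1$. MacDonald et al. [9] used volume preservation against vanishing gradients in a different architecture. Unit determinants are also well known for explicit layers made of triangular sub-steps [10], [11]. The layers in [3, Theorem 3] are in general implicit and are not given by such sub-steps.

### A. Contributions

First, we prove [3, Theorem 3] in full by computing the determinant of an implicit layer directly. The whole argument consists of Lemma 1, Lemma 3 and the two-line proof of Theorem 2. It uses no result of [3] and none from symplectic geometry. The determinant computation follows a classical pattern [12], [13], described after Lemma 3. Our contribution is to show that it can replace the symplectic argument altogether.

Second, the proof removes the assumptions that $\mathbf J$ is constant and non-zero. The same holds for the continuous-time result [3, Theorem 1].

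Finally, we give a two-layer network whose BSM preserves no non-zero skew-symmetric form. Thus the more general statement cannot come from a symplectic identity for the BSM.

Section II sets up the model. Sections III and IV treat continuous and discrete time, and are independent of each other. Section V contains the example and Section VI concludes. Appendix I compares the two proofs step by step.

### B. Notation

We write $I_n$ for the identity matrix and $(\mathbf p,\mathbf q)$ for two stacked vectors. As in [3], derivatives are in denominator layout: the $(i,k)$ entry of $\partial\mathbf y/\partial\mathbf x$ is $\partial y_k/\partial x_i$. A norm on $\mathbb R^{n\times n}$ is sub-multiplicative if $\|\mathbf U\mathbf V\|\le\|\mathbf U\|\|\mathbf V\|$ for all $\mathbf U,\mathbf V$.

## II. Hamiltonian Deep Neural Networks

### A. Dynamics and layer equations

The model of [3] starts from the ODE

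$$
\dot{\mathbf y}(t)=\mathbf J(t)\,\mathbf K^\top(t)\,\sigma\big(\mathbf K(t)\mathbf y(t)+\mathbf b(t)\big),\qquad 0\le t\le T. \tag{1}
$$

Here $\mathbf y(t)\in\mathbb R^n$, the matrix $\mathbf J(t)$ is skew-symmetric, and the activation $\sigma$ acts entrywise. The activation is differentiable almost everywhere and $\sigma'$ is bounded. At a kink, $\sigma'$ stands for a chosen sub-derivative, as in [3].

Let $n=2m$ and $\mathbf y_l=(\mathbf p_l,\mathbf q_l)$ with $\mathbf p_l,\mathbf q_l\in\mathbb R^m$. The S-IE method with step $h$ gives, for $l=0,\dots,N-1$,

$$
\mathbf y_{l+1}=\mathbf y_l+h\,\mathbf J_l\mathbf K_l^\top\sigma(\mathbf K_l\mathbf z_l+\mathbf b_l),\qquad
\mathbf z_l=\begin{bmatrix}\mathbf p_{l+1}\\ \mathbf q_l\end{bmatrix},\qquad
\mathbf J_l=\begin{bmatrix}0&-\mathbf X_l^\top\\ \mathbf X_l&0\end{bmatrix}. \tag{2}
$$

The weights $\mathbf K_l\in\mathbb R^{n\times n}$, $\mathbf b_l\in\mathbb R^n$ and $\mathbf X_l\in\mathbb R^{m\times m}$ are arbitrary. The H$_2$-DNN of [3, Theorem 3] is the case $\mathbf X_l=\mathbf X\ne0$ for all $l$.

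### B. Backward sensitivity matrices

Let $\mathbf M_l=\partial\mathbf y_{l+1}/\partial\mathbf y_l$. The BSMs are

$$
\frac{\partial\mathbf y_N}{\partial\mathbf y_{N-j}}=\mathbf M_{N-j}\cdots\mathbf M_{N-1}, \tag{3}
$$

where the empty product is $I_n$. Any statement about (3) presupposes that the layers and their Jacobians exist along the trajectory considered. We assume nothing more.

Applying the chain rule to (2) gives

$$
\mathbf M_l=I_n+h\,\frac{\partial\mathbf z_l}{\partial\mathbf y_l}\,\mathbf W_l\mathbf J_l^\top,
\qquad
\frac{\partial\mathbf z_l}{\partial\mathbf y_l}=\mathbf M_l\begin{bmatrix}I_m&0\\0&0\end{bmatrix}+\begin{bmatrix}0&0\\0&I_m\end{bmatrix}, \tag{4}
$$

where

$$
\mathbf W_l=\mathbf K_l^\top\operatorname{diag}\big(\sigma'(\mathbf K_l\mathbf z_l+\mathbf b_l)\big)\mathbf K_l .
$$

At a kink of $\sigma$, equation (4) with the chosen sub-derivative is what defines the Jacobian used in backpropagation. The matrix $\mathbf W_l$ is symmetric for every such choice, and this is the only property of it that we use.

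### C. Vanishing gradients

Gradients are said to vanish when the norm of (3) tends to zero with the depth. The following standard fact rules this out.

**Lemma 1.** *If $\Phi\in\mathbb R^{n\times n}$ and $\det\Phi=1$, then $\|\Phi\|\ge1$ for every sub-multiplicative norm.*

*Proof.* If $\|\Phi\|<1$, then $\|\Phi^k\|\le\|\Phi\|^k\to0$. By continuity of the determinant, $\det\Phi^k\to0$. This contradicts $\det\Phi^k=1$. ∎

## III. Continuous-Time Analysis

Fix a trajectory of (1) and $t\in[0,T]$. Let $\Psi(\tau)=\partial\mathbf y(\tau)/\partial\mathbf y(T-t)$, so that the continuous-time BSM is $\Psi(T)$. The function $\Psi$ is the absolutely continuous solution of the variational equation

$$
\dot\Psi(\tau)=\Psi(\tau)\,\mathbf W(\tau)\,\mathbf J^\top(\tau),\qquad \Psi(T-t)=I_n. \tag{5}
$$

Here $\mathbf W=\mathbf K^\top\operatorname{diag}(\sigma'(\mathbf K\mathbf y+\mathbf b))\mathbf K$, with the same convention at kinks. As usual, the coefficient $\mathbf W\mathbf J^\top$ is taken to be integrable, so that (5) is well posed.

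**Lemma 2.** *The solution of (5) satisfies $\det\Psi(T)=1$.*

*Proof.* The product of a symmetric and a skew-symmetric matrix has trace zero. By Jacobi's formula, for almost every $\tau$,

$$
\frac{d}{d\tau}\det\Psi=\operatorname{tr}\big(\operatorname{adj}(\Psi)\,\dot\Psi\big)=\det\Psi\cdot\operatorname{tr}(\mathbf W\mathbf J^\top)=0 .
$$

Hence $\det\Psi$ keeps its initial value $1$. ∎

Lemma 2 is Liouville's theorem [4, Section VI.9]. For Hamiltonian graph networks, the vanishing of the divergence is noted in [6].

**Theorem 1.** *Consider (1) with any skew-symmetric $\mathbf J(t)$, possibly time-varying. For every $t\in[0,T]$ and every sub-multiplicative norm,*

$$
\left\|\frac{\partial\mathbf y(T)}{\partial\mathbf y(T-t)}\right\|\ge1 .
$$

*Proof.* Combine Lemmas 1 and 2. ∎

## IV. Discrete-Time Analysis

### A. The determinant of a layer

We use Sylvester's identity, whose short proof is recalled in Appendix II:

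$$
\det(I_m+\mathbf U\mathbf V)=\det(I_m+\mathbf V\mathbf U)\qquad\text{for all }\mathbf U,\mathbf V\in\mathbb R^{m\times m}. \tag{6}
$$

**Lemma 3.** *Every layer (2) satisfies $\det\mathbf M_l=1$.*

*Proof.* Drop the index $l$ and write

$$
\mathbf W=\begin{bmatrix}\mathbf A&\mathbf B\\ \mathbf B^\top&\mathbf C\end{bmatrix},
\qquad\text{so that}\qquad
\mathbf W\mathbf J^\top=\begin{bmatrix}-\mathbf B\mathbf X&\mathbf A\mathbf X^\top\\ -\mathbf C\mathbf X&(\mathbf X\mathbf B)^\top\end{bmatrix}.
$$

Collecting the terms of (4) that contain $\mathbf M$ gives

$$
\mathbf M\begin{bmatrix}I_m+h\mathbf B\mathbf X&-h\mathbf A\mathbf X^\top\\ 0&I_m\end{bmatrix}
=\begin{bmatrix}I_m&0\\ -h\mathbf C\mathbf X&(I_m+h\mathbf X\mathbf B)^\top\end{bmatrix}. \tag{7}
$$

Both bracketed matrices are block triangular. Taking determinants and using (6),

$$
\det\mathbf M\cdot\det(I_m+h\mathbf B\mathbf X)=\det(I_m+h\mathbf X\mathbf B)=\det(I_m+h\mathbf B\mathbf X).
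$$

The upper-left block of (7) reads $\mathbf M_{11}(I_m+h\mathbf B\mathbf X)=I_m$, where $\mathbf M_{11}$ is the upper-left block of $\mathbf M$. So the common factor is non-zero and can be cancelled. ∎

Equation (7) is the usual linearization of the S-IE step. It appears in [3] and, for $\mathbf X=I_m$, in [4, Section VI.3]. In both places it is used to verify symplecticity. For $\mathbf X=I_m$, our cancellation is the one by which Landau and Lifshitz [12, §46] show that canonical transformations preserve volume. Transposition combined with (6) is used by Bader, McLaren, Quispel and Webb [13, Lemma 3.2] to prove volume preservation for symplectic Runge–Kutta methods.

### B. Non-vanishing gradients

**Theorem 2.** *Consider the network (2) with any depth $N$, step $h$ and weights $\mathbf K_l,\mathbf b_l,\mathbf X_l$. For every $j=0,\dots,N$ and every sub-multiplicative norm,*

$$
\left\|\frac{\partial\mathbf y_N}{\partial\mathbf y_{N-j}}\right\|\ge1 .
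$$

*Proof.* By Lemma 3, each factor in (3) has determinant one, and hence so does the product. Apply Lemma 1. ∎

Taking $\mathbf X_l=\mathbf X\neq0$ gives [3, Theorem 3]. The constant $1$ cannot be improved, since $\mathbf K_l=0$ makes every BSM the identity.

Because only the symmetry of $\mathbf W_l$ was used, the proof also applies to S-IE layers built from any twice-differentiable Hamiltonians, with $\mathbf W_l$ their Hessians. Adding a constant vector to the right-hand side of (2) does not change the form of (4). The theorem therefore covers the networks of [5] as well, with layer-dependent $\mathbf J_l$ of the form in (2).

## V. An Example Without Symplectic Structure

In [3], a matrix $\Phi$ is called symplectic with respect to a skew-symmetric $\mathbf Q$ if $\Phi^\top\mathbf Q\Phi=\mathbf Q$. We show that a BSM covered by Theorem 2 can fail this condition for every $\mathbf Q\ne0$.

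**Example 1.** Take $n=4$, $N=2$, $h=1$, $\sigma=\tanh$, $\mathbf K_l=I_4$, $\mathbf b_l=0$, $\mathbf y_0=0$ and

$$
\mathbf X_0=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad \mathbf X_1=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
$$

The trajectory stays at the origin, so $\mathbf W_l=I_4$. On a perturbation $(u_1,u_2,v_1,v_2)$, layer $l$ subtracts $v_{l+1}$ from $u_1$ and then adds the new $u_1$ to $v_{l+1}$. For $\Phi=\partial\mathbf y_2/\partial\mathbf y_0$ this gives

$$
\Phi^\top=\begin{bmatrix}1&0&-1&-1\\0&1&0&0\\1&0&0&0\\1&0&-1&0\end{bmatrix},
\qquad
\det(\lambda I_4-\Phi)=(\lambda-1)(\lambda^3-\lambda^2+2\lambda-1).
$$

The cubic factor has positive derivative on $\mathbb R$, so it has one simple real root and two conjugate non-real roots. These three roots have product $1$ and none equals $1$. Hence $\Phi$ has four distinct eigenvalues $\lambda_i$, and $\lambda_i\lambda_k\ne1$ whenever $i\ne k$.

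Let $\mathbf w_1,\dots,\mathbf w_4$ be a corresponding eigenbasis of $\mathbb C^4$, and suppose that $\Phi^\top\mathbf Q\Phi=\mathbf Q$ with $\mathbf Q$ skew-symmetric. Then

$$
(\lambda_i\lambda_k-1)\,\mathbf w_i^\top\mathbf Q\mathbf w_k=0,
$$

so $\mathbf w_i^\top\mathbf Q\mathbf w_k=0$ for $i\ne k$. The same holds for $i=k$ by skew-symmetry. Thus $\mathbf Q=0$.

## VI. Conclusion

The non-vanishing gradient theorem for H-DNNs follows from taking determinants in the linearized layer equation. The proof also shows that each layer may have its own trainable interconnection block $\mathbf X_l$ without losing the guarantee. For constant $\mathbf J$, the symplectic identity of [3] carries further structural information, which we neither use nor reprove. As in [3], the bound concerns the norm of the BSM, and individual directions may still contract.

## Appendix I. Relationship With the Symplectic Proof

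Every earlier proof of the full theorem that we know of goes through symplecticity. The one in [3] first extends the phase space by a time and an energy coordinate. That step can be omitted, so we compare against the shorter argument that remains. Write (7) as $\mathbf M\Gamma=\Lambda$.

| Step | Symplectic proof | Present proof |
|---|---|---|
| One layer | Expand $\Gamma^\top\mathbf J\Gamma$ and $\Lambda^\top\mathbf J\Lambda$ and match all blocks | Read $\det\Gamma$ and $\det\Lambda$ off the diagonal blocks and apply (6) |
| Properties of $\mathbf W$ used | Both diagonal blocks are symmetric, and the off-diagonal blocks are transposes | The off-diagonal blocks are transposes |
| Several layers | Propagate a matrix identity, with one common $\mathbf J$ | Multiply numbers equal to $1$ |
| Norm bound | Needs $\mathbf J\ne0$ | No condition on $\mathbf J$ |

The usual derivations of symplecticity by generating functions or wedge products use the two-form defined by $\mathbf J^{-1}$. They need a further step when $\mathbf X$ is singular, which [3, Theorem 3] allows. Identity (6) treats all $\mathbf X$ at once.

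The present proof also settles two details of the argument in [3]. Both can be repaired within the symplectic proof, and neither affects the truth of the theorem.

1. The invertibility of $\Gamma$ is asserted there for almost every $h$. The upper-left block of (7) gives it whenever the Jacobian exists.

2. The estimate $\|\Phi^\top\mathbf J\Phi\|\le\|\Phi\|^2\|\mathbf J\|$ is derived there by bounding $\|\Phi^\top\|$ by $\|\Phi\|$. This bound holds for the spectral and Frobenius norms, but not for all sub-multiplicative norms. For instance, with $m=1$, $h=\mathbf X=\mathbf A=1$, $\mathbf B=0$ and $\mathbf C=3$, equation (7) gives $\mathbf M=\left[\begin{smallmatrix}1&1\\-3&-2\end{smallmatrix}\right]$. In the induced $1$-norm, $\|\mathbf M\|=4$ and $\|\mathbf M^\top\|=5$. Lemma 1 involves no transpose.

## Appendix II. Proof of Identity (6)

The same two matrices, multiplied in the two possible orders, give

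$$
\begin{bmatrix}I_m&\mathbf U\\0&I_m\end{bmatrix}\begin{bmatrix}I_m&-\mathbf U\\ \mathbf V&I_m\end{bmatrix}=\begin{bmatrix}I_m+\mathbf U\mathbf V&0\\ \mathbf V&I_m\end{bmatrix},
$$

$$
\begin{bmatrix}I_m&-\mathbf U\\ \mathbf V&I_m\end{bmatrix}\begin{bmatrix}I_m&\mathbf U\\0&I_m\end{bmatrix}=\begin{bmatrix}I_m&0\\ \mathbf V&I_m+\mathbf V\mathbf U\end{bmatrix}.
$$

Taking determinants yields (6). ∎
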